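# One Voter Is Enough: A Fourth-Root Threshold for the No-Show Paradox of STV under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of alternatives $m$, single transferable vote (STV) is known to violate participation with smoothed probability only $O(n^{-1/2})$, where $n$ is the number of voters. We determine the exponent at which this guarantee breaks down as $m$ grows, for single-winner STV with ties broken by a fixed order. If each vote is uniformly random with constant probability and otherwise adversarial, participation holds with probability tending to $1$ for $m\le n^{1/4-\varepsilon}$. Under Impartial Culture, it *fails* with probability tending to $1$ for $n^{1/4+\varepsilon}\le m\le n^{2/5}$. In that range, almost every election has a single voter who ranks the winner last and can defeat it either by abstaining or by ranking it first. The same two statements therefore hold for monotonicity and non-manipulability. In contrast, under Impartial Culture, Black's rule satisfies participation with probability tending to $1$ throughout the range. The proof shows that one altered elimination spreads through the whole count.

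## 1 Introduction

Dummett [2] described STV as *"quasi-chaotic"*: a few ballots can change an early elimination, which redirects later transfers and may eventually change the winner. The change can go in the wrong direction. A voter may gain by staying home, which violates Participation (Par) and is known as the *no-show paradox* [3]. Additional support may also defeat the winner, which violates Monotonicity (Mono).

**Example 1.** Consider $4\times[1\succ2\succ3]$, $3\times[2\succ3\succ1]$, $4\times[3\succ1\succ2]$, where a tie eliminates the smaller index. STV eliminates $2$ and elects $3$. If one voter in the first group abstains, or moves $3$ from last place to first, then $1$ is eliminated and $2$ wins.

Probabilistic analysis has suggested that such examples are rare. Lepelley and Merlin [6] concluded from the three-alternative case that the paradox is not a serious defect of runoff rules. Xia [13] supported this view in the *smoothed* framework [12]. There, an adversary chooses each voter's distribution from a set $\Pi$, and the satisfaction of an axiom $X$ by a rule $r$ is

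$$\widetilde X^{\min}_\Pi(r,n)=\inf_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}\big(X(r,P)=1\big).\tag{1}$$

For fixed $m\ge4$ and under mild assumptions, Xia showed that STV, maximin, Copeland, ranked pairs, Schulze, and Black's rule all have smoothed Par equal to $1-\Theta(n^{-1/2})$.

This rate does not distinguish among the six rules. It also cannot detect Dummett's chain reaction, because the number of rounds is bounded. Yet the applications that motivate the framework, such as search and recommendation, have many alternatives. This leads to the following question.

**How many alternatives does it take for the paradoxes of STV to become typical?**

### 1.1 Our Contributions

Under Impartial Culture (IC), the answer is $n^{1/4+o(1)}$.

**First, satisfaction below the threshold (Theorem 1).** If every ranking has probability at least $\varphi/m!$ under every distribution in $\Pi$, then the probability that any single voter can change the STV winner is $O(m^2\sqrt{\log n/(\varphi n)})$.

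**Second, violation above the threshold (Theorem 2).** This is the main result. Under IC with $n^{1/4+\varepsilon}\le m\le n^{2/5}$, with probability tending to $1$, a single voter witnesses a violation of Par, Mono, and Non-Manipulability (NM).

| Satisfaction of Par under IC | fixed $m\ge4$ [13] | $m\le n^{1/4-\varepsilon}$ | $n^{1/4+\varepsilon}\le m\le n^{2/5}$ |
|---|---|---|---|
| STV | $1-\Theta(n^{-1/2})$ | $\to1$ | $\to0$ |
| Black | $1-\Theta(n^{-1/2})$ | $\to1$ | $\to1$ |

Thus two rules with the same rate for fixed $m$ can have opposite limits, even when voters vastly outnumber alternatives.

**Limitations.** The negative result is proved for IC, and hence for smoothed models containing the uniform distribution. It does not cover $m>n^{2/5}$, although we believe that this restriction is an artifact of the proof. The constants are not useful for small elections.

### 1.2 Related Work and Discussions

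**Smoothed satisfaction.** The closest work is [13]. For fixed $m\ge4$, Xia [14] later proved that every rule violates the Condorcet criterion or Par with probability $\Omega(n^{-1/2})$ in a class of models that includes IC. Flanigan, Halpern, and Psomas [4] study smoothed axioms in a related noise model.

**Instability of STV.** Miller [8] gives an explicit example of the chain reaction, and Quas [11] studies anomalous outcomes with many candidates in a different random model. Walsh [15] studies single-voter manipulation experimentally. Mohsin [9] finds frequent *group* no-show paradoxes under one-dimensional preferences. De Panafieu, Durand, and Perarnau [1] compute the limit, as $n\to\infty$, of the IC probability that an *unrestricted coalition* can manipulate STV. That limit tends to $1$ with $m$. Our theorem concerns one voter, whose influence vanishes when the limits are taken in that order.

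**Techniques.** We use a standard Poisson embedding and switching arguments of the kind familiar from random graphs. The counting of good rounds follows an induction of Peres and Schlag [10]. The union bound in Lemma 8 resembles sample compression [7].

## 2 Preliminaries

A profile $P$ consists of $n\ge2$ linear orders over $[m]$, where $m\ge3$. Votes are independent. IC is the model $\Pi=\{\pi_{\rm uni}\}$, where $\pi_{\rm uni}$ is uniform. For $0<\varphi\le1$, we call $\Pi$ *$\varphi$-positive* if $\pi(R)\ge\varphi/m!$ for every $\pi\in\Pi$ and every ranking $R$.

**STV.** In each round, a vote is *held* by its highest remaining alternative, and an alternative's *score* is the number of votes it holds. The *loser*, which is eliminated, is the alternative $a$ minimizing $\mathrm{score}(a)+a/(m+1)$. Up to relabeling, this covers every fixed tie-breaking order.

The *lead* of any other remaining alternative is its value of this quantity minus the loser's value. Leads are never integers. An alternative is *critical* in a round if its lead is less than $1$.

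We sometimes *protect* a set of alternatives by choosing losers only outside that set. Protected alternatives may have negative leads. The protected and actual runs agree through a given round exactly when all protected alternatives have positive leads through that round.

**Axioms.** We use the per-profile definitions in [13]. Par holds at $P$ if no voter strictly gains by abstaining. Mono holds if raising the winner in one vote never changes the winner. NM holds if no voter strictly gains by changing her vote.

## 3 The Smoothed Satisfaction of Par with Many Alternatives

**Theorem 1 (STV below the threshold).** *There is an absolute constant $C$ such that, for all $m,n$, every $\varphi$-positive $\Pi$, and $X\in\{\mathrm{Par},\mathrm{Mono},\mathrm{NM}\}$,*
$$\widetilde X^{\min}_\Pi(\mathrm{STV},n)\ge1-Cm^2\sqrt{\frac{\log n}{\varphi n}}.$$

**Theorem 2 (STV above the threshold).** *Fix $\varepsilon>0$ and let $n^{1/4+\varepsilon}\le m\le n^{2/5}$. Under IC, with probability $1-O(1/\sqrt{\log n})$, some voter ranks the STV winner $w$ last and has both of the following properties:*

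1. *if she abstains, then $w$ loses;*
2. *if she moves $w$ to the top of her vote, then $w$ loses.*

This voter prefers every other alternative to $w$. Hence the first property violates Par, and the second violates Mono and NM.

**Corollary 1 (The smoothed threshold).** *Fix $\varphi,\varepsilon>0$. Suppose $\Pi$ is $\varphi$-positive and contains $\pi_{\rm uni}$. For $X\in\{\mathrm{Par},\mathrm{Mono},\mathrm{NM}\}$, as $n\to\infty$,*
$$\widetilde X^{\min}_\Pi(\mathrm{STV},n)\to\begin{cases}1&\text{if }m\le n^{1/4-\varepsilon},\\0&\text{if }n^{1/4+\varepsilon}\le m\le n^{2/5}.\end{cases}$$

For comparison, we record an elementary bound for Black's rule. This rule elects the Condorcet winner if one exists, and otherwise uses Borda with a fixed tie-breaking order.

**Proposition 1.** *Under IC, Black's rule violates Par with probability $O(\sqrt{m\log n/n})$.*

**Intuitive explanation.** When $k$ alternatives remain, a transfer gives each of them about $n/k^2$ votes, with fluctuations of order $\sigma\approx\sqrt n/k$. A round is decided by one vote with probability about $1/\sigma$, so there are about $m^2/\sqrt n$ such rounds. These rounds involve the weakest alternatives. The difficulty is to show that they affect the winner.

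**Proof sketch for Theorem 2.** We first find a critical alternative $d$ that survives for about $n^\varepsilon$ further rounds. We choose a voter who ranks $d$ first and $w$ last. Her abstention eliminates $d$ early, giving two runs that disagree about one alternative for many rounds.

If the runs disagree about $D$ alternatives for $\ell$ rounds, the different transfers perturb other scores by about $\sigma\sqrt D$. Roughly $\sqrt{D\ell}$ long-lived alternatives come that close to elimination (Lemma 5). We show that the runs cannot agree on nearly all of them, so the disagreement doubles (Lemma 8).

Eventually the runs disagree on a constant fraction of the remaining alternatives. This persists over $\Omega(\log n)$ scales, and $w$ is unlikely to survive all of them. The full proof is in Appendices B–E. $\square$

## 4 Future Work

Does Theorem 2 extend to $m>n^{2/5}$, and what happens when $m/n^{1/4}$ converges to a constant? It would also be useful to find the corresponding thresholds for Coombs, Baldwin, and ranked pairs, and to determine which nonuniform preference models allow the chain reaction.

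## References

1. É. de Panafieu, F. Durand, G. Perarnau. Super Condorcet winners and limit coalitional manipulability of IRV. arXiv:2605.23742.
2. M. Dummett. *Principles of Electoral Reform*. Oxford University Press, 1997.
3. P. Fishburn, S. Brams. Paradoxes of preferential voting. *Mathematics Magazine*, 1983.
4. B. Flanigan, D. Halpern, A. Psomas. Smoothed analysis of social choice, revisited. arXiv:2206.14684.
5. M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.
6. D. Lepelley, V. Merlin. Scoring run-off paradoxes for variable electorates. *Economic Theory*, 2001.
7. N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
8. N. Miller. The butterfly effect under STV. *Electoral Studies*, 2007.
9. F. Mohsin. The no-show paradox in single transferable vote under one-dimensional preferences. arXiv:2606.12785.
10. Y. Peres, W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bulletin of the LMS*, 2010.
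11. A. Quas. Anomalous outcomes in preferential voting. *Stochastics and Dynamics*, 2004.
12. L. Xia. The smoothed possibility of social choice. arXiv:2006.06875.
13. L. Xia. The smoothed satisfaction of voting axioms. arXiv:2106.01947.
14. L. Xia. Semi-random impossibilities of Condorcet criterion. arXiv:2107.06435.
15. T. Walsh. An empirical study of the manipulability of single transferable voting. arXiv:1005.5268.

---

## A Proofs of Theorem 1 and Proposition 1

Throughout the appendices, $C$ denotes a constant that may change from line to line.

**Lemma 1 (Close rounds).** *Suppose $\Pi$ is $\varphi$-positive and $\varphi n\ge C_1m^2\log n$, for a sufficiently large constant $C_1$. The expected number of pairs (round, alternative) with lead less than $2$ is $O(m^2\sqrt{\log n/(\varphi n)})$.*

*Proof.* Represent each vote as uniform ("noisy") with probability $\varphi$. Except with probability $O(n^{-10})$, for every $j\ge2$, each member of each set of $j+1$ alternatives is first within that set in at least $\varphi n/(4j)$ noisy votes. This follows from Chernoff's bound and a union bound over at most $m^{j+2}$ choices.

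Condition on the other votes, and on the holders of the noisy votes before the transfer to $j$ remaining alternatives. Outside the exceptional event, $N\ge\varphi n/(4j)$ noisy votes are now assigned independently and uniformly. In the first round, we use all noisy votes. Put $\mu=N/j$.

Except with probability $O(n^{-10})$, each alternative receives $\mu+O(\sqrt{\mu\log n})$ of these votes. In that case, moving at most $I=\lfloor\sqrt{\mu/\log n}/C\rfloor$ votes between two alternatives multiplies the multinomial probability by at least $1/2$. The choice of $C_1$ ensures $I\ge2$.

If $a$ has lead less than $2$, move $i$ votes from $a$ to the highest other alternative, where $2\le i\le I$ is even. Then $a$ becomes the loser and the recipient is highest. The former loser's lead lies in $(i-2,i)$, or in $(2i-2,2i)$ if $j=2$. These maps are therefore injective, with disjoint images. Hence
$$\Pr(a\text{ has lead}<2)\le O(1/I)\Pr(a\text{ is the loser})+O(n^{-10}).$$
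Sum over $a$ and $j$, using $\mu\ge\varphi n/(4j^2)$. $\square$

*Proof of Theorem 1.* If the assumption of Lemma 1 fails, the claimed bound is trivial. Otherwise, apply Markov's inequality. Changing or removing one vote changes any score difference by at most $2$, so it changes no elimination when all leads exceed $2$. $\square$

*Proof of Proposition 1.* We may assume $n\ge Cm\log n$. Let $\mu_a$ be the smallest majority margin of $a$. Borda satisfies Par, so a violation requires a Condorcet winner before or after the abstention. Since the winner changes, some $\mu_a$ lies in $\{0,1\}$.

Consider the $N$ votes that rank $a$ first or last. Except with probability $O(n^{-10})$, we have $N\ge n/m$. Condition on everything except which of the two positions $a$ occupies in these votes. Then $\mu_a$ is a constant plus $2\,\mathrm{Bin}(N,1/2)$, and at most one binomial value gives $\mu_a\in\{0,1\}$. Unless this value has probability $O(n^{-10})$, each of the next $\Omega(\sqrt{N/\log n})$ values is at least half as likely and makes $a$ the Condorcet winner. Sum over $a$, using uniqueness of the Condorcet winner. $\square$

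## B Materials for Theorem 2: A Single Run

From now on, profiles follow IC, $n$ is large, and $m$ is as in Theorem 2. Without loss of generality, $\varepsilon\le0.01$. We write *w.o.p.* for "with probability $1-n^{-\omega(1)}$". Such statements hold simultaneously for polynomially many choices of parameters. We will fix two small absolute constants: first $\beta$, a power of $1/2$, and then $\delta$.

Let $k_0$ be the largest power of two not exceeding $\min(m/4,n^{0.32})$. Let $\ell_0$ be the power of two in $[n^\varepsilon,2n^\varepsilon)$.

For $n^{0.1}\le k\le k_0$, the *$k$-epoch* consists of the $\lfloor k/2\rfloor$ rounds beginning when $k$ alternatives remain. We number its rounds from $1$ and put
$$\sigma^2=\frac n{k(k-1)}.$$
Thus $\sigma\ge n^{0.18}$ and $\sqrt k\le n^{0.16}$.

### B.1 The Poisson Clock

Reveal the initial holders one at a time, and then the new holder of each transferred vote. Each is uniform among the remaining alternatives, independently of the past. If $j$ alternatives remain, let the assignment take time $E/j$, for a fresh standard exponential $E$. These exponentials form the *clock*, which is independent of the profile.

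The scores then follow independent rate-one Poisson processes $N_a(u)$, which we continue after elimination. Round $t$ occurs at the stopping time $u_t$ when the remaining scores total $n$.

Call $X_a(u)=N_a(u)-u$ the *position* of $a$, and let $\theta_t$ be the loser's position in round $t$. The *record* of an epoch consists of the clock, all scores before the epoch, and the epoch's losers and their scores. It determines every $\theta_t$ in the epoch.

We use three standard facts.

**(F1)** W.o.p., $|X_a(u')-X_a(u)|\le(\sqrt{u'-u}+\log n)\log n$ for all $a$ and $u\le u'\le n$. Consequently, the round with $j$ remaining alternatives occurs at time $n/j+O(\sqrt{n/j}\log n)$. W.o.p., consecutive rounds of an epoch are between $\sigma^2/2$ and $5\sigma^2$ apart.

**(F2)** Suppose that in a given round we specify an event for the future path of each alternative. W.o.p., the number of these events that occur is within $\mu/10+\log^2n$ of its conditional mean $\mu$. This follows from the strong Markov property and Chernoff's bound.

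**(F3)** For $u\ge n^{0.1}$ and $0\le x\le\log^3n$,
$$\Pr\Big(\sup_{u'\le u}|X_a(u')|\ge x\sqrt u\Big)\le2e^{-x^2/3},\qquad \Pr\big(X_a(u)\le-x\sqrt u\big)\ge e^{-x^2}/C.$$
Also, $X_a(u)$ lies in any given interval of length $x\sqrt u$ with probability $O(x+u^{-1/2})$.

**Lemma 2 (Positions).**

*(a) W.o.p., in each epoch and for $1\le x\le\log\log n$, all but $ke^{-x^2}$ of its $k$ alternatives satisfy $|X_a|\le Cx\sigma\sqrt k$ throughout.*

*(b) For every $\eta>0$ there is $\xi\in(0,1/2)$ such that, w.o.p., in each epoch all but $\eta k$ alternatives have lead at least $\xi\sigma\sqrt k$ in each of the first $\xi k$ rounds.*

*(c) With probability $1-O(n^{-10})$, every alternative satisfies*
$$\sum_{0\le i\le\log_4n}2^{-i}\sup_{u\le4^i}|X_a(u)|\le C\log n.$$

*Proof.* (a) Let period $0$ be the epoch. For $i\ge1$, let period $i$ run from $2^ik$ to $2^{i-1}k$ remaining alternatives, with the earliest period starting at time $0$. Period $i$ lasts at most $4\cdot2^{-i}n/k$. By (F2) and (F3), at most
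$$3\cdot2^ik\,e^{-5x^2(i+1)^2}+\log^2n$$
of its alternatives move by more than $Cx(i+1)2^{-i/2}\sigma\sqrt k$. Sum over $i$.

(b) Apply (F1)–(F3) from the round with $2k$ remaining alternatives. For a sufficiently small constant $\gamma$, put $g=\gamma\sigma\sqrt k$. At the start of the epoch, no interval of length $3g$ then contains more than $\eta k/3$ positions. Let $y$ be the $\lfloor\eta k/3\rfloor$-th lowest position.

If $\xi$ is small, fewer than $\eta k/10$ alternatives move by $g$ during the next $\xi k$ rounds. For $\xi<\eta/10$, the loser therefore stays at or below $y+g$, while all but $\eta k$ alternatives stay above $y+2g$. Take also $\xi<\gamma/2$.

(c) The maximal displacements on $[0,1]$ and on the intervals $[4^{i-1},4^i]$, divided by $2^i$, are independent and have bounded exponential moments. The displayed sum is at most twice their sum. Apply Markov's inequality to its exponential. $\square$

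### B.2 Crowded Windows

A *window* is an interval $(p,p+\ell]$ of rounds. Suppose $\ell=8b$. The window's *later losers* are the $16b$ losers of rounds $(p+5\ell,p+7\ell]$. The *probe* of either half of the window is the first round maximizing $\theta_t$ among the middle $2b$ rounds of that half.

The window is *$\alpha$-crowded* if, at each probe, at least $15b$ later losers have lead at most $\alpha\sigma\sqrt b$. Put $\lambda=(\log n)^{1/4}$.

**Lemma 3 (Crowding).** *The record of the $k_0$-epoch determines a set of "good" rounds in $(k_0/8,k_0/4]$ such that the following hold w.o.p.*

*(a) There are $k_0n^{-o(1)}$ good rounds.*

*(b) If $s$ is good, $\ell\in[\ell_0,\beta k_0]$ is a power of two, and $s\le p\le s+3\ell$, then $(p,p+\ell]$ is $3\lambda$-crowded.*

*(c) In every $k$-epoch, $(0,\ell]$ is $C$-crowded whenever $8\mid\ell$ and $\beta k/2\le\ell\le\beta k$.*

*Proof.* Part (c) follows from Lemma 2(a), with a constant $x$ such that $ke^{-x^2}<b$. For the other parts, put $k=k_0$ and $\lambda_0=\log\log n$.

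**Step 1: Large falls persist.** There is an absolute constant $L_1$ with the following property. Fix a round $t$, a level $y$ determined at that round, $b\ge\ell_0/8$, and $x\in\{\lambda_0,\lambda\}$. Suppose $b$ alternatives with positions at least $y$ in round $t$ are eliminated within $56b$ rounds, at positions at most $y-x\sigma\sqrt b$. Then, w.o.p., within the epoch,
$$\theta_{t'}\le y-4x\sigma\sqrt b\qquad\text{for }L_1b\le t'-t\le b\log^5n.\tag{2}$$

To prove this, write positions above $y$ as $y+z_a\sigma\sqrt b$. By (F1), only alternatives with $z_a\le\log^2n$ matter. The $56b$ rounds last at most $280b\sigma^2$, so (F2) and (F3) imply
$$\sum_a e^{-(z_a+x)^2/840}\ge b/4.$$

Consider an integer time offset of at least $L_1b\sigma^2/3$. If $L_1$ is large, the path of $a$ is then below $y-5x\sigma\sqrt b$ with probability at least $e^{-(z_a+x)^2/1680}/C$. By (F2), at each such offset at least $be^{x^2/1680}/C>b\log^5n$ paths are below this level. Fewer alternatives have been eliminated since round $t$, so one of them remains. Rounding times with (F1) gives (2).

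**Step 2: Most blocks are calm.** For each power of two $b\in[\ell_0/8,\beta k]$, divide the epoch into blocks of $b$ rounds. Let $\Theta_j$ be the maximum of $\theta_t/(\sigma\sqrt b)$ in block $j$. Put $L=L_1+100$ and require $(L+3)\beta\le1/8$. A block $j$ in $(k/8,k/4]$ is *calm* if
$$\sum_{i=j-1}^{j+L}|\Theta_{i+1}-\Theta_i|\le\lambda.$$
A round is *good* if all blocks containing it are calm.

Consider $M<\log^5n$ consecutive blocks whose maxima span a range of at most $\rho$. If $\Theta_{i+1}\le\Theta_i-\lambda_0$, apply Step 1 at the maximizing round of block $i$, with $y=\theta_t$. Every block in the stretch that is at least $L_1+1$ places later has maximum at most $\Theta_i-4\lambda_0$.

There are consequently $O(1+\rho/\lambda_0)$ such large falls. By (F1), each has size $O(\min(\rho,\log n))$. The total variation of the maxima is at most $\rho$ plus twice the total fall, and is therefore
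$$O\big(\lambda_0M+\rho+(\rho/\lambda_0)\min(\rho,\log n)\big).\tag{3}$$

Let $\Lambda$ be the power of two in $[\log^4n,2\log^4n)$. Take a calm block of length $\Lambda b$. Consider its length-$b$ subblocks, together with the one preceding and the $L+1$ following them. Their maxima span a range $O(\sqrt\Lambda\log n)$. Indeed, relative to the maximum of the preceding length-$\Lambda b$ block, calmness bounds them above and (F1) bounds them below.

Expression (3) is then $O(\lambda_0\Lambda)$. Thus the fraction of subblocks that are not calm is at most $\eta_0=C\lambda_0/\lambda$.

If $\Lambda b>\beta k$, use the whole epoch instead. Lemma 2(a), with $x=\lambda_0$, gives $\rho=O(\lambda_0\sqrt{k/b})$. Now (3) is $O(\lambda_0k/b)$, which gives the same bound on the fraction of blocks in $(k/8,k/4]$ that are not calm.

**Step 3: Count good rounds.** Let $G_b$ contain the rounds of $(k/8,k/4]$ all of whose blocks of length at least $b$ are calm. For $b>\beta k$, let it be the whole interval. Step 2 gives
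$$|G_{2b}\setminus G_b|\le\eta_0|G_{\Lambda b}|.$$
Downward induction gives $|G_b|\ge(1-2\eta_0)|G_{2b}|$. Indeed, since $\eta_0\log\Lambda=o(1)$, the induction hypothesis implies $|G_{\Lambda b}|\le2|G_{2b}|$. There are $O(\log n)$ scales and $\eta_0=o(1)$, proving (a).

**Step 4: Deduce crowding.** In (b), let $b=\ell/8$ and let $t$ be a probe. The interval over which $t$ maximizes $\theta$ contains a full block. Calmness at $s$ therefore implies that every later loser is eliminated at a position at most $\theta_t+\lambda\sigma\sqrt b$.

Suppose $b$ later losers were above $y=\theta_t+2\lambda\sigma\sqrt b$ in round $t$. By Step 1 with $x=\lambda$, the block $L_1+1$ places after the block of $t$ would have all loser positions at most $\theta_t-2\lambda\sigma\sqrt b$. This contradicts calmness at $s$. $\square$

## C Materials for Theorem 2: Switches and Near Misses

Fix an epoch and condition on the earlier rounds. Restrict the votes to the epoch's $k$ alternatives and forget voter identities. The result is distributed as an IC profile conditioned on its plurality scores. Let $g_{ca}$ count the votes beginning $(c,a)$. Everything in this appendix also applies with one specified vote set aside.

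A *switch* consists of a pair $(a,z)$ and two lists $K=(c_1,\ldots,c_D)$ and $K'=(c'_1,\ldots,c'_D)$, all of whose entries are distinct. Its $i$-th *square* consists of the votes with first choice in $\{c_i,c'_i\}$ and second choice in $\{a,z\}$.

To *randomize* the switch, condition on all votes outside the squares, on each vote in a square up to transposing $c_i$ and $c'_i$, and on the number of votes in each square that begin with $c_i$. The squares are then independent. The counts in a square have probability proportional to
$$1/(g_{ca}!\,g_{cz}!\,g_{c'a}!\,g_{c'z}!).$$
Switches with disjoint pairs use disjoint votes and can be randomized together.

While $a$ and $z$ remain, the state of a square affects only their two scores. Once $c$ and $c'$ are both eliminated, it affects no score.

A *unit move* decreases $g_{ca}$ and $g_{c'z}$ by one and increases the other two counts by one. While $a$ and $z$ remain, it changes the score of $a$ by
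$$\mathbf1[c'\text{ is eliminated}]-\mathbf1[c\text{ is eliminated}],\tag{4}$$
and that of $z$ by the opposite amount. A *shift by $H$* performs $H$ unit moves, cycling through the squares.

Put $\zeta_i=g_{c_ia}-g_{c_iz}-g_{c'_ia}+g_{c'_iz}$. The switch is *regular* if all its counts are within $\sigma\log n$ of $\sigma^2$ and
$$\Big|\sum_i\zeta_i\Big|\le C_2\sigma\sqrt{D\log(2k/D)},$$
where $C_2$ is a large constant.

**Lemma 4 (The cost of a shift).**

*(a) W.o.p., for every $K,K'$ there are at most $2(D+\log^2n)$ exceptional alternatives such that every switch with these lists and a nonexceptional pair is regular.*

*(b) Let $H=x\sigma\sqrt D$ be an integer, with $0\le x\le\log n$. Suppose $D\mid H$ or $D\le\sigma/\log^2n$. Shifting a regular switch by $H$ multiplies the probability of its counts by at least*
$$\tfrac12\exp\big(-Cx(x+\sqrt{\log(2k/D)})\big).$$

*Proof.* (a) The bounds on individual counts follow from (F1) and Chernoff's bound. For fixed $K$, the sums $\sum_{c\in K}g_{ca}$, for $a\notin K$, are multinomial cell counts with a common mean $(1+o(1))D\sigma^2$. Any event for these counts has probability at most $e\sqrt n$ times its probability for independent Poisson counts with the same means [5, Chapter 5].

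Put $r=D+\lceil\log^2n\rceil$. The probability that some $K$ has $r$ sums deviating by $\rho\sigma\sqrt D$ is at most
$$e\sqrt n\,(ek/D)^{2r}(2e^{-\rho^2/4})^r.$$
This is $n^{-\omega(1)}$ for $\rho=C\sqrt{\log(2k/D)}$. Apply the conclusion to both lists.

(b) Expanding the logarithms of the factorial ratios shows that $y$ moves in square $i$ change its log-probability by
$$\frac{y\zeta_i-2y^2}{\sigma^2}+O\Big(\frac{y\log^2n}{\sigma^2}\Big).$$
The errors sum to $O(\sqrt k\log^3n/\sigma)=o(1)$. If $D\nmid H$, rounding the numbers of moves contributes another $O(D\log n/\sigma)=o(1)$. The total change is thus $(H\sum_i\zeta_i-2H^2)/(D\sigma^2)+o(1)$. $\square$

To obtain disjoint pairs, number the $k$ alternatives modulo $k$. Grouping pairs by their sum partitions all pairs into $k$ *standard matchings*.

**Lemma 5 (Near misses).** *Let $\ell=8b\in[\ell_0,\beta k]$. Suppose the record specifies $q\ge1$ windows of length $\ell$ and one half of each. Assume that their starts are at least $7\ell$ apart and that their later losers are eliminated within the epoch. Let $1\le\alpha\le3\lambda$. Let $h\le\sigma\sqrt b$ be a positive integer, and assume $h\ge b$ or $b\le\sigma/\log^2n$.*

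*Call a later loser "close" if its lead at the chosen half's probe is at most $\alpha\sigma\sqrt b$. Call it a "near miss" if its lead is less than $h$ somewhere in that half. W.o.p., if $8bq$ alternatives are close, then the number of near misses is at least*
$$\frac{qh\sqrt b}{C\sigma}\exp\big(-C\alpha(\alpha+\sqrt{\log(2k/b)})\big)-C\log^2n.\tag{5}$$
*The same holds if both counts include only alternatives that were never critical before their window.*

*Proof.* Fix a standard matching and a possible record. Use the matching's pairs $(a,z)$ in which $a$ is a later loser and $z$ survives the epoch. If $t$ is the probe for $a$, take $K$ to be the losers of rounds $t-b,\ldots,t-1$, and $K'$ to be those of rounds $t,\ldots,t+b-1$. Randomize these switches.

When eliminations follow the given record, each switch affects only its own pair, and only in rounds $(t-b,t+b)$. Apart from conditions already fixed, obtaining this record therefore requires just that each pair have positive leads in those rounds. Hence the switches remain independent conditional on the record. Criticality before a window is also fixed.

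Put $H=\alpha\sigma\sqrt b$. Let $r=b$ if $h\ge b$, and $r=1$ otherwise. Suppose $a$ is close, its switch is regular, and it is not already a near miss. Shift successively by $r,2r,\ldots$.

By (4), each step decreases $a$'s minimum lead on $(t-b,t+b)$ by at most $r$, and decreases its lead at $t$ by exactly $r$. The score of $z$ never decreases. Thus at least $\lfloor h/r\rfloor$ shifts of size at most $H$ make $a$ a near miss while preserving the record.

Each shift is injective, and there are at most $H/r$ of them. Lemma 4(b) gives the conditional bound
$$\Pr(\text{near miss})\ge\frac h{CH}\,e^{-C\alpha(\alpha+\sqrt{\log(2k/b)})}\Pr(\text{close and regular}).$$

By Lemma 4(a), at least $5bq$ close alternatives each have at least $k/3$ surviving partners giving a regular switch. Some standard matching contains $bq$ such pairs. Apply Chernoff's bound to both counts, simultaneously for all matchings, to obtain (5). $\square$

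## D Materials for Theorem 2: Disagreements Double

Fix a voter $v$. Obtain $P'$ by one of two fixed operations: deleting her vote, or moving its last alternative to the top. Call the runs on $P$ and $P'$ *original* and *perturbed*. Since $P'$ is an IC profile with $n-1$ or $n$ voters, the preceding results apply to both runs, simultaneously for all $v$.

A window $(p,p+\ell]$ is *$D$-split* if some $D$ alternatives are eliminated by round $p$ in one run and remain after round $p+\ell$ in the other. Every subwindow is then $D$-split too.

**Lemma 6.** *Let $E_i\subseteq G_i$ be events, with the pairs $(E_i,G_i)$ independent. Suppose $\Pr(G_i^c)\ge\kappa\Pr(E_i)$ for every $i$. The probability that every $G_i$ and at least $N$ of the $E_i$ occur is at most $(1+\kappa)^{-N}$.*

*Proof.* Each variable $\mathbf1_{G_i}(1+\kappa\mathbf1_{E_i})$ has mean at most $1$. Apply Markov's inequality to their product. $\square$

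### D.1 Interceptions

Switches suffice in the epoch where the runs first differ. Later epochs require a second randomization.

Designate one run as the *target* and the other as the *reference*. Let $S$ and $S'$ be their remaining sets at the start of a $k$-epoch. Put $U=S\cup S'$ and $k'=|U|\in[k,2k]$.

A vote other than $v$'s is *eligible* if its restriction to $U$ begins $(x,c)$, with $x\in S'$ and $c\in S$. It is *released* once neither $x$ nor $c$ remains in the target. Let $R_t$ count the votes released by the start of round $t$. Among these, let $R_t(a)$ count those continuing with $a$, and let $R_t(y,a)$ count those continuing with $(y,a)$.

Given sets $I\subseteq S\setminus S'$ and $Y\subseteq S\cap S'$, call an eligible vote *free* if $c\notin I$ and its restriction to $U$ begins
$$(x,c,a)\quad\text{or}\quad(x,c,y,a),\qquad a\in Y,\ y\in I.$$
Such a vote belongs to $a$. It is *direct* in the first case and *intercepted by $y$* in the second.

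**Lemma 7 (Interceptions).**

*(a) For each fixed $\gamma>0$, w.o.p., $R_t=\Omega(n)$ for $t\ge\gamma k$. Moreover, w.o.p., in every round of the epoch and for all distinct $y,a$ remaining in the target,*
$$R_t(a)=\frac{R_t}{k'-2}+O(\sigma\sqrt k\log n),\qquad R_t(y,a)=\frac{R_t}{(k'-2)(k'-3)}+O(\sigma\log n).$$

*(b) Fix possible values of $S,S',I,Y$. Condition on all nonfree votes and, for each free vote, on its full prefix through $c$ and its order on $U\setminus I$. This determines whether $S,S'$ are the remaining sets. If they are, it also determines the earlier rounds of both runs, the entire reference run, and the losers and unprotected scores of the target with $I\cup Y$ protected. The free votes independently choose between being direct, with weight $k'-3$, and being intercepted by each $y\in I$, with weight $1$.*

*Proof.* (a) After $j$ eliminations in the epoch, at least $j$ members of each of $S$ and $S'$ are absent from the target. For fixed sets, a vote is eligible and released with probability at least $j(j-1)/(2k)^2$. There are only $m^{O(k)}=e^{o(n)}$ choices of the sets, so Chernoff's bound proves the first statement.

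For the second statement, reveal the ineligible votes and the eligible votes' prefixes through $c$. Earlier rounds of both runs use only this information. The eligible votes' remaining orders on $U$ are thus independent and uniform.

Reveal each such order when its vote is released. As long as $y$ and $a$ remain, the vote continues with $a$ with probability $1/(k'-2)$, and with $(y,a)$ with probability $1/((k'-2)(k'-3))$, independently of the past. Apply Chernoff's bound to all partial sums.

(b) The prefixes determine the earlier rounds. Thereafter the reference uses only $S'\subseteq U\setminus I$. In the protected target, a free vote is held by $x$, by $c$, or by a protected alternative. This proves the assertions about the runs.

The members of $I$ are inserted uniformly into the order following $c$. Before conditioning on the vote being free, the probability that it is direct is $(k'-2-|I|)/(k'-2)$. The probability that exactly one specified $y$ precedes $a$ is this quantity divided by $k'-3$. $\square$

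### D.2 The Doubling Lemma

**Lemma 8 (Doubling).** *W.o.p., the following holds for every $v$ and both operations. If $(p,p+\ell]$ is $D$-split, then $(p+\ell,p+3\ell]$ or $(p+3\ell,p+5\ell]$ is $2D$-split, provided that one of these conditions holds.*

*(i) The runs have identical eliminations through a good round $s$ of the $k_0$-epoch, $\ell\in[\ell_0,\beta k_0]$ is a power of two, $s\le p\le s+3\ell$, and $D=\ell/\ell_0$.*

*(ii) The window begins a $k$-epoch, $8\mid\ell$, $\beta k/2\le\ell\le\beta k$, and $kn^{-2\varepsilon}\le D\le\delta k$.*

*Proof.* Put $T=p+\ell$, $T'=p+3\ell$, $b=\ell/8$, and $h=D\lceil\sigma/\sqrt D\rceil$. Then $\sigma\sqrt D\le h\le2\sigma\sqrt D$. Our parameter bounds give $b\le h\le\sigma\sqrt b$ in both cases, provided $\delta\le\beta/64$.

We will choose a target run and apply Lemma 5 to it. If $2D$ of its near misses are eliminated in the reference by $T'$, then $(T',p+5\ell]$ is $2D$-split.

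Let $Z$ contain the alternatives eliminated in the target by $T$ that remain in the reference after $T'$. If $|Z|\ge2D$, then $(T,T']$ is $2D$-split. It therefore suffices to rule out the event that both counts are less than $2D$.

**Case (i).** Take the original run as the target, and put $k=k_0$.

*Step 1: Choose the lists.* We claim that there are $D$-element sets $K,K'$ with two properties:

- in the target, $K$ is eliminated by $p$, while $K'$ remains after $p+\ell/2$;
- in the reference, all of $K'$ is eliminated before any of $K$.

If the split alternatives are eliminated early in the target, use them as $K$. At least $\ell/2$ alternatives are eliminated in the reference by $T$ and remain in the target after $p+\ell/2$. Choose $K'$ among these.

Otherwise, use the split alternatives as $K'$. Both runs have eliminated equally many alternatives by $p$. We can thus choose $K$ among those eliminated by then only in the target.

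*Step 2: Find many pairs.* Lemmas 3(b) and 5 give $N\ge Dn^{\varepsilon/2-o(1)}$ near misses in the first half of the window.

Apply Lemma 2(b) to both runs after round $s$, with $\eta=1/10$. If $\beta$ is small enough, at least $k/2$ alternatives have lead greater than $h$ in both runs throughout $(s,T']$. Call these *partners*.

Discard $K\cup K'$, the exceptions in Lemma 4(a), and the fewer than $2D$ near misses eliminated in the reference by $T'$. At least $N/2$ near misses and $k/3$ partners are left. Some standard matching contains $N/6$ pairs of a near miss and a partner, all with regular switches.

*Step 3: Bound the probability.* Condition on the original run before the epoch and on $v$'s vote. Fix $K,K',Z$, a standard matching, and a possible set $Y_0$ of reference survivors after $T'$. Randomize the switches with lists $K,K'$ on the matching's pairs in $Y_0\setminus(Z\cup K\cup K')$.

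Protect these pairs in both runs, starting from the common remaining set. The protected elimination orders and losers' scores are fixed by the conditioning. We need only consider conditionings under which the target's order through $T$ and the reference's order through $T'$ are consistent with (i) and Step 1.

Now condition also on the actual reference survivors being $Y_0$. This imposes a separate positive-lead condition on each pair, so the switches remain independent.

For pair $i$, let $G_i$ be the event that both members have positive leads in the protected target through $T$. Let $E_i\subseteq G_i$ be the event that, in one of the two orientations $(a,z)$:

- the switch is regular;
- $a$ has target lead less than $h$ somewhere in the first half;
- $z$ has reference lead greater than $h$ throughout $(s,T']$.

Shift such a switch by $h$. By (4), $a$ acquires a negative target lead, so $G_i$ fails. In the reference, $a$ only gains, while $z$ loses at most $h$ and only after round $s$. The reference conditioning is therefore preserved. Lemma 4(b) gives
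$$\Pr(G_i^c)\ge e^{-C\sqrt{\log n}}\Pr(E_i).$$

By Lemma 6, every $G_i$ and $N/6$ of the $E_i$ occur with conditional probability at most $\exp(-Dn^{\varepsilon/2-o(1)})$. Different values of $Y_0$ are disjoint events, so summing over them costs nothing. There are $n^{O(D)}$ choices of $K,K',Z$ and the matching. The union bound proves case (i).

**Case (ii).** Let $I$ consist of the $D$ split alternatives, and take as target the run in which they survive. Lemmas 3(c) and 5 give $N\ge\sqrt{kD}/C$ near misses in the second half.

Let $Y$ contain the alternatives remaining in the target after $T$ and in the reference after $T'$. It is determined by $S$, the reference survivors, and $Z\cap S$. Fix these sets, together with $S'$ and $I$, and condition as in Lemma 7(b).

For $a\in Y$, let $V_a$ count its free votes that are released by the start of the second half and are intercepted. These are independent binomial variables. By Lemma 7(a), we may restrict attention to conditionings under which each has $\Theta(\sigma^2k)$ trials. Their means and variances are then $\Theta(\sigma^2D)$.

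Put $\rho=C\sqrt{\log(ek/D)}$, and call $a$ *typical* if $V_a\le\mathbb EV_a+\rho\sigma\sqrt D$. For large $C$, the probability that more than $D$ alternatives are atypical is at most $(ek/D)^{-10D}$.

Let $G_a$ be the event that $a$ has positive lead throughout the second half in the protected target. Let $E_a\subseteq G_a$ require also that $a$ is typical and has lead less than $h$ somewhere in that half. These events depend only on the free votes belonging to $a$.

Given its other free votes, increasing $V_a$ by $h$ decreases all these leads by $h$. For a typical value, it multiplies the binomial probability by at least $e^{-C\rho}$. Hence
$$\Pr(G_a^c)\ge e^{-C\rho}\Pr(E_a).$$

Unless there are too many atypical alternatives, failure of the lemma requires every $G_a$ and at least $N-3D$ of the $E_a$. Choose $\delta$ so small that
$$e^{-C\rho}\big(\sqrt{kD}/C-3D\big)\ge20D\log(ek/D)\qquad\text{whenever }D\le\delta k.$$
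Lemma 6 bounds this probability by $(ek/D)^{-10D}$.

Different values of $S,S'$ and the reference survivors are disjoint events, each determined by the corresponding conditioning. For each, there are at most $(ek/D)^{3D}$ choices of $I$ and $Z\cap S$. Since $D\ge n^{0.08}$, the total failure probability is $n^{-\omega(1)}$. $\square$

## E Proof of Theorem 2

We select a voter from the original profile, and then treat the two operations separately.

**Step 1: Select the voter.** We have $m^2/\sqrt n\le8k_0n^{-0.02}$. By Lemma 1 and Markov's inequality, except with probability $O(n^{-0.009})$, at most $k_0n^{-0.01}$ alternatives are ever critical.

By Lemma 3(a), we can greedily select $q=k_0n^{-o(1)}/\ell_0$ good rounds $s$ that are at least $7\ell_0$ apart. Use the first halves of the windows $(s,s+\ell_0]$, with $b=\ell_0/8$ and $\alpha=3\lambda$. Lemma 3(b) gives $15bq$ close alternatives. At least $8bq$ of them were never critical before their window.

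Apply the last assertion of Lemma 5 with $h=1$. The number of near misses is at least
$$\frac{q\sqrt{\ell_0}}\sigma\,n^{-o(1)}=k_0^2\,n^{-1/2-\varepsilon/2-o(1)}\ge n^{3\varepsilon/2-o(1)}.$$
Thus some alternative $d$ is first critical in $(s,s+\ell_0]$, for a good $s$, and is eliminated in $(s+5\ell_0,s+7\ell_0]$. Choose the smallest such $d$. This choice depends only on the original run's scores and clock.

Let $v$ be the first voter who ranks $d$ first and the original winner $w$ last. Since $n/m^2\ge n^{0.2}$, w.o.p. every ordered pair occurs as the first and last choices of some voter.

**Step 2: Spread the disagreement.** Either operation removes one vote from $d$. The second operation gives that vote to $w$, which never loses a round of the original run. The runs therefore agree until $d$ first becomes critical, at which point the perturbed run eliminates it. Hence $(s+\ell_0,s+2\ell_0]$ is $1$-split.

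Apply Lemma 8(i) repeatedly. Each application doubles $\ell$ and $D$ and advances $p$ by at most $3\ell$, so $p\le s+3\ell$ is maintained. We reach a $(\beta k_0/\ell_0)$-split window of length $\beta k_0$.

Continue with Lemma 8(ii). Before each application, shorten the window to an allowed length, and decrease $D$ to $\lfloor\delta k\rfloor$ if it is larger. Each application doubles $D$ and decreases the number of remaining alternatives by a fraction at most $3\beta$.

After at most $\lceil2\varepsilon\log_2n\rceil$ applications, we have $D\ge\delta k/2$ and still $k>n^{0.2}$. The bound $D\ge\delta k/2$ then persists while $k\ge n^{0.1}$.

Call $i$ a *stage* if $4^i\in[n^{0.11},n^{0.2}]$. There are $Q=\Theta(\log n)$ stages. We have shown that, except with probability $O(n^{-0.009})$, every stage has a $k\in(4^i/2,4^i]$ at which
$$|S\setminus S'|\ge\delta k/2.$$
Let $k(i)$ be the largest such $k$. From now on, the perturbed run is the target and the original run is the reference.

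**Step 3: The winner is often within reach of elimination.** Take $\xi$ from Lemma 2(b), with $\eta=\delta/4$. Let $W_i$ consist of the first $2\lfloor\xi k/2\rfloor$ rounds of the $k$-epoch, where $k=k(i)$. These windows are disjoint.

Let $F_i$ be the event that the target eliminates $w$ during $W_i$. Then
$$\sum_i\Pr(F_i)\le1.\tag{6}$$

For a constant $B$, let $E_i$ be the event that:

- $v$ and $k(i)$ exist;
- the conclusions of Lemmas 2(b) and 7(a) hold for the target in $W_i$;
- $w$ survives $W_i$ in the target, with lead at most $B\sigma\sqrt k$ somewhere in its second half.

By Lemma 2(a), each second half contains a loser with position at least $-C\sigma\sqrt k$. By Lemma 2(c), the position of $w$ is at most $C\sigma\sqrt k$ throughout at least half of the windows. Both statements hold for all possible voters and alternatives, so they apply to our choices of $v$ and $w$. For sufficiently large $B$,
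$$\sum_i\Pr(E_i)\ge\frac Q2\Big(\Pr(w\text{ wins }P')-O(n^{-0.009})\Big).\tag{7}$$

**Step 4: Compare survival with elimination.** We prove
$$\Pr(E_i)\le C\sqrt{\Pr(F_i)}.\tag{8}$$

For $y\in S\setminus S'$, define its *adjusted lead* in round $t$ by
$$\mathrm{lead}_t(y)-R_t(y,w)+\frac{R_t}{(k'-2)(k'-3)}.$$
Run the target from the start of $W_i$ with $w$ protected. Let $I^*$ contain the members of $S\setminus S'$ that survive $W_i$ with adjusted lead at least $\xi\sigma\sqrt k/2$ throughout. On $E_i$, Lemmas 2(b) and 7(a) give $|I^*|\ge\delta k/4$. They also show that its members have actual leads at least $\xi\sigma\sqrt k/4$.

Fix possible values of $(v,w,k(i),S,S',I)$, with $w\in S\cap S'$ and $|I|\ge\delta k/4$. Condition on the clock and as in Lemma 7(b), with $Y=\{w\}$. Let $\Phi$ be the event that the first five values are correct and that the definition of $I^*$, evaluated with $I\cup\{w\}$ protected, returns $I$.

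The conditioning determines $\Phi$. It determines the original run and hence $d$ and $w$. It determines $v$, because no free vote ranks $w$ last. It determines $k(i),S,S'$ through the earlier rounds. Finally, it determines the adjusted leads, because a released intercepted vote contributes equally to $\mathrm{lead}_t(y)$ and $R_t(y,w)$.

Let $G$ be the event that all members of $I$ have positive leads throughout $W_i$ in this protected run. On $\Phi\cap G$, protecting $I$ has no effect, so $I=I^*$. The events $\Phi\cap G$ are consequently disjoint for different choices of the fixed values, and together they cover $E_i$.

Work under a conditioning on which $\Phi$ holds. Among the free votes released by the start of the second half, let $\nu_y$ count those intercepted by $y$. Write $f(\nu)$ for their multinomial probability, and put
$$r=\lceil B\sigma\sqrt k/|I|\rceil=O(\sigma/\sqrt k).$$
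Let $\nu\pm r$ denote adding or subtracting $r$ in every coordinate.

On $E_i\cap G$, each $\nu_y$ is $\Theta(\sigma^2)$ and the number of direct votes is $\Theta(\sigma^2k)$. For integers $0\le j\le x/2$ with $x>0$,
$$\frac{(x!)^2}{(x+j)!(x-j)!}\ge e^{-2j^2/x}.$$
Applying this inequality to every multinomial cell gives
$$f(\nu)^2\le C f(\nu+r)f(\nu-r).\tag{9}$$

Starting from $E_i\cap G$, choose $r|I|$ of these direct votes uniformly and let each $y\in I$ intercept $r$ of them. Members of $I$ only gain, while $w$ loses at least $B\sigma\sqrt k$ throughout the second half. The result lies in $F_i\cap G$.

Alternatively, make $r$ uniformly chosen intercepted votes direct for each $y$. Since $r<\xi\sigma\sqrt k/4$, the result still lies in $G$.

Each operation takes a uniform assignment with counts $\nu$ to a uniform assignment with the new counts. Therefore
$$\Pr(E_i\cap G\mid\nu)\le\min\big\{\Pr(F_i\cap G\mid\nu+r),\ \Pr(G\mid\nu-r)\big\}.$$
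Combine this with (9) and apply Cauchy–Schwarz, first over $\nu$ and then over the conditioning:
$$\Pr(E_i\cap\Phi\cap G)\le C\sqrt{\Pr(F_i\cap\Phi\cap G)\Pr(\Phi\cap G)}.$$
A further application over the disjoint events $\Phi\cap G$ proves (8).

**Step 5: Conclude.** Equations (6) and (8) give $\sum_i\Pr(E_i)\le C\sqrt Q$. By (7),
$$\Pr(w\text{ wins }P')=O(1/\sqrt{\log n}).$$
The voter $v$ is the same for both operations. A union bound over the two operations and the failure event of Step 1 proves Theorem 2. $\square$
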